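# Detecting a varying slope in functional linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Varying-coefficient functional linear regression allows the slope that relates a response curve to a predictor curve to change with a scalar covariate. We determine how large this change must be before it can be detected from longitudinal data. The minimax detection boundary is obtained up to constants, from two noisy measurements per predictor curve to dense sampling, when the means and covariances are unknown and depend on the covariate. It contains a new term, which matters when the predictor is sparsely sampled and its eigenfunctions move with the covariate: the constant part of the slope can then mask the varying part. Consequently, even a one-parameter effect of known form is in general not detectable at the root-$n$ rate, and the index of a single-index extension is not estimable at that rate. The boundary is attained by a score test that requires only fourth moments, with no eigengaps and no continuity of the covariance in the covariate.

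## 1. Introduction

Functional linear regression relates a response trajectory $Y$ to a predictor trajectory $X$ through a slope function. In longitudinal studies, each trajectory is seen at a few irregular times and with error. Yao, Müller and Wang (2005) showed that the slope can still be recovered by pooling subjects. Wu, Fan and Müller (2010) let the regression change with a scalar covariate $Z$,
$$
E(Y(t)\mid X,Z)=\mu_{Y,Z}(t)+\int\beta(Z,s,t)\{X(s)-\mu_{X,Z}(s)\}\,ds. \tag{1.1}
$$
The conditional means $\mu_{X,z},\mu_{Y,z}$ and the conditional covariance $G_z$ of $X$ also depend on the covariate. See Cardot and Sarda (2008) for scalar responses and fully observed predictors. Wu, Fan and Müller proved consistency of a two-step estimator. They assessed the effect of the covariate through prediction errors and plots, and suggested a single index when there are several covariates.

This leaves open whether, and when, the data can show that the slope varies at all. The reduction in mean squared prediction error that is due to the variation of the slope is
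$$
\Delta=\inf_{b}E\int\Big[\int\{\beta(Z,s,t)-b(s,t)\}\{X(s)-\mu_{X,Z}(s)\}\,ds\Big]^2dt. \tag{1.2}
$$
We find the smallest $\Delta$ that can be distinguished from zero with $n$ subjects, $L$ measurements of each predictor and $N$ measurements of each response.

For scalar predictors, optimal tests in varying-coefficient models go back to Fan, Zhang and Zhang (2001). For fully observed curves, Hilgert, Mas and Verzelen (2013) gave minimax tests of a zero slope. Horváth, Kokoszka and Reimherr (2009) and Kutta, Dierickx and Dette (2022) compared slopes between samples. For discretely observed curves without a covariate, estimation was studied by Zhou, Yao and Zhang (2023), and Yan and Yao (2026a, 2026b) obtained minimax rates. Detection boundaries in inverse problems are given by Ingster, Sapatinas and Suslina (2012). In instrumental regression, Breunig and Chen (2024) show that a composite null of limited complexity can be tested at the rate of a simple one. To our knowledge, no boundary was known for constancy of the slope in (1.1).

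These results suggest that the unknown constant slope under the null hypothesis should cost nothing. This is false. Suppose that the variance of $X$ at frequency $m$ is of order $m^{-a}$. Let $\xi_1,\xi_2$ be its rescaled scores at frequency 1 and at a high frequency $D$, and let
$$
\operatorname{cov}\{(\xi_1,\xi_2)\mid Z=z\}=\begin{pmatrix}1&u(z)\\u(z)&1\end{pmatrix}^{-1},\qquad Y=\delta\{u(Z)\xi_1+\xi_2\}+\text{error}.
$$
The slope varies in the leading direction, and $\Delta$ is of order $\delta^2$. Yet $\operatorname{cov}(\xi_1,Y\mid Z)=0$. The cross-covariance of $X$ and $Y$ is an oscillation of amplitude $\delta D^{-a/2}$ that does not depend on $z$. Fully observed curves reveal $\xi_2$ and hence the effect, whereas a few noisy measurements see only the faint oscillation. We call this *masking*. It is related to the failure of root-$n$ estimation for linear functionals in instrumental regression (Severini and Tripathi, 2012). Our main result determines its exact cost and shows that the unknown means and covariances cost nothing further.

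Section 2 describes the model and the test, Section 3 states the detection boundaries, and Section 4 treats the choice of truncation levels. Section 5 concludes. All proofs are in the Appendix.

## 2. Testing for a varying slope with sparse and irregular data

### 2.1. Representing predictor, response and slope functions

All arguments range over $[0,1]$. Let $e_1=1$ and $e_m(s)=\sqrt2\cos\{(m-1)\pi s\}$ for $m\ge2$. We identify functions with their coefficient sequences and kernels with their coefficient matrices. Define $\Lambda e_m=me_m$, and let $\Pi_M$ be the projection on the first $M$ coordinates. The Euclidean and Hilbert–Schmidt norms are both written $\|\cdot\|$, and the operator norm is $\|\cdot\|_{\rm op}$.

We observe $n$ independent and identically distributed subjects, each providing $Z_i$ and
$$
U_{il}=X_i(S_{il})+\varepsilon_{il},\quad l\le L,\qquad V_{il}=Y_i(T_{il})+\epsilon_{il},\quad l\le N,
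$$
together with the measurement times. Fix $a>1$, $\omega\in[0,a]$ and a constant $B$, which is taken sufficiently large in terms of $a$. Put $A_z=\Lambda^{a/2}G_z\Lambda^{a/2}$.

**[A0]** For all $z$ and $\kappa\in\{0,\omega\}$, the matrix $A_z^{(\kappa)}=\Lambda^{-\kappa/2}A_z\Lambda^{\kappa/2}$ satisfies $\|A_z^{(\kappa)}\|_{\rm op}\le B$ and $\langle A_z^{(\kappa)}g,g\rangle\ge\|g\|^2/B$ for all $g$.

**[A1]** The density of $Z$ satisfies $1/B\le f_Z\le B$.

**[A2]** The numbers $L\ge2$ and $N\ge1$ may depend on $n$. The times are uniform, and the errors have mean zero and variance at most $B$. Times and errors are mutually independent and independent of $(Z,X,Y)$.

**[A3]** For all $z,z',s,t$ and $g$,
$$
E\{X(s)^4+Y(t)^4+\|\Lambda^{1/3}Y\|^4\mid Z=z\}\le B,\qquad E\{\langle X,g\rangle^4\mid Z=z\}\le B\|\Lambda^{-a/2}g\|^4,
$$
and $\|\mu_{X,z}-\mu_{X,z'}\|+\|\mu_{Y,z}-\mu_{Y,z'}\|\le B|z-z'|$.

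Condition [A0] is a link condition; compare Cardot and Johannes (2010). For $\omega=0$, it says that $G_z$ is comparable with $\Lambda^{-a}$, so its eigenvalues are of order $m^{-a}$. An example with $a=2$ is $X(s)=\xi+\int_0^s\sigma_Z(v)\,dW(v)$, where $\xi$ is standard normal, $W$ is an independent Brownian motion, and $\sigma_z(v)$ is any measurable function bounded away from zero and infinity. Larger $\omega$ means smoother eigenfunctions. If the eigenfunctions are the $e_m$ and only the eigenvalues vary, then $\omega=a$ is allowed. Eigenvalues may cross, and $G_z$ need only be measurable in $z$.

Write $\beta=b+\theta$, where $b(s,t)=\int\beta(z,s,t)\,dz$. Let $\beta_{jmk}$ be the coefficient of $e_j(z)e_m(s)e_k(t)$ in $\beta$. By [A0] and [A1],
$$
B^{-2}\Delta\le\sum_{j\ge2}\sum_{m,k}m^{-a}\beta_{jmk}^2\le B^2\Delta. \tag{2.1}
$$

**[A4]** $\sum_{m,k}m^{2p}\beta_{1mk}^2\le B$, where $p>1/2$.

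**[A5]** $\sum_{j\ge2}\sum_{m,k}(j^{2r}+m^{a+2\nu}+k^{2q})\,m^{-a}\beta_{jmk}^2\le B$, where $r\ge1$, $\nu\ge p$ and $q\ge2$.

Thus the average slope $b$ has smoothness $p$ in $s$, and the covariate effect $\theta$ has smoothness $\nu$ in $s$. The effect also has smoothness $r$ in $z$ and $q$ in $t$, measured in the prediction norm (2.1). As in work on heterogeneous treatment effects (Kennedy et al., 2024), the effect may be smoother than the baseline.

### 2.2. Construction of the test

Choose integers $J\ge2$, $K\ge1$ and $D\ge M\ge1$. We look for variation in the first $J$, $M$ and $K$ coordinates of $z$, $s$ and $t$. The constant slope is fitted with $D$ coordinates in $s$.

#### 2.2.1. Raw estimates

For subject $i$, put
$$
\xi_i'=\Big(\frac{m^{a/2}}{\lfloor L/2\rfloor}\sum_{l\le\lfloor L/2\rfloor}U_{il}e_m(S_{il})\Big)_{m\le D},\qquad \hat y_i=\Big(\frac1N\sum_{l\le N}V_{il}e_k(T_{il})\Big)_{k\le K}.
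$$
Define $\xi_i''$ like $\xi_i'$, using the next $\lfloor L/2\rfloor$ measurements. Products of $\xi_i'$ and $\xi_i''$ avoid the diagonal raw covariances, as in Yao, Müller and Wang (2005).

We remove the means by differencing neighbours (Yatchew, 1997). In a batch of even size $n_*$, sort the subjects by $Z$ and pair the first with the second, the third with the fourth, and so on. Let $i^*$ be the partner of $i$. For $j\le J$, define
$$
\hat C_j=\frac1{n_*}\sum_ie_j(Z_i)\,\xi_i'(\hat y_i-\hat y_{i^*})^T,\qquad 
\hat H_j=\frac1{n_*}\sum_ie_j(Z_i)\,\xi_i'(\xi_i''-\xi_{i^*}'')^T.
$$

#### 2.2.2. Refining the raw estimates

The error in a fitted constant slope can be much larger than the effect to be detected. We therefore need a fit whose bias and whole covariance matrix can be controlled. A Robbins–Monro (1951) recursion with growing batches provides one.

Let $R=\lceil\log^2n\rceil$. From one half of the sample, take disjoint batches of sizes
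$$
n_u=2\Big\lfloor\frac{n}{16(R+1-u)^2}\Big\rfloor\quad(1\le u\le R),\qquad n_{R+1}=2\lfloor n/8\rfloor .
$$
Superscripts will indicate the batch. Starting from the $D\times K$ matrix $F_0=0$, and with $\gamma=B^{-3}$, compute
$$
F_u=F_{u-1}+\gamma\big(\hat C_1^{(u)}-\hat H_1^{(u)}F_{u-1}\big),\qquad u\le R. \tag{2.2}
$$
The last batch gives the array of scores
$$
\Psi=\Big(\Pi_M\big(\hat C_j^{(R+1)}-\hat H_j^{(R+1)}F_R\big)\Big)_{2\le j\le J}.
$$
The other half of the sample gives an independent copy $\Psi'$. For a target separation $x$ and a constant $t_\alpha$, we reject constancy of the slope if
$$
\langle\Psi,\Psi'\rangle>t_\alpha x. \tag{2.3}
$$

## 3. Asymptotic properties

We call $x_n=x_n(L,N)$ a *detection boundary* for a class of distributions if, for each $\alpha\in(0,1)$, there are constants $c,C,n_0>0$, independent of $L$ and $N$, such that for $n\ge n_0$:

- some test of $\Delta=0$ against $\Delta\ge Cx_n$ has both error probabilities at most $\alpha$ throughout the class;
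- every test of $\Delta=0$ against $\Delta\ge cx_n$ has maximal error probabilities that sum to at least $1-\alpha$.

For $x\in(0,1]$, define
$$
J=x^{-1/(2r)},\quad M=x^{-1/(a+2\nu)},\quad K=x^{-1/(2q)},\quad D=M^\tau,\quad \tau=\frac{a+\omega+2\nu}{a+\omega+2p}, \tag{3.1}
$$
so that $D^{a+\omega+2p}=M^\omega/x$. Put
$$
\mathfrak n(x)=\frac{\sqrt M}{x}\Big(1+\frac{\sqrt K}{N}\Big)\Big\{\sqrt J\Big(1+\frac{M^a}{L}\Big)+\frac{M^\omega D^{a-\omega}}{L}\Big\}. \tag{3.2}
$$
This function is continuous and strictly decreasing, and $\mathfrak n(1)\le4$. For $n\ge4$, let $\Delta_n$ solve $\mathfrak n(\Delta_n)=n$.

**Theorem 1 (Detection boundary for a varying slope).**

(a) *Under [A0]–[A5], the detection boundary is $\Delta_n$. It is attained by (2.3) with $x=\Delta_n$ and the values (3.1) rounded up.*

(b) *The lower bound persists if the data are conditionally Gaussian with zero means and $G_z$ is one known family, analytic in $z$, that does not depend on $n$, $L$ or $N$.*

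(c) *In the subclass where $G_z$ is unknown but does not depend on $z$, the boundary is obtained by deleting $M^\omega D^{a-\omega}/L$ from (3.2). It is attained with $D=M$.*

Thus $\mathfrak n(x)$ is the order of the number of subjects needed to detect a prediction gain $x$. The last term in braces is the cost of masking. By (b) and (c), it is caused by the dependence of the covariance on $z$, and knowing the covariance does not remove it.

**Remark 1.** For bounded $L$ and $N$, we have $\Delta_n\asymp n^{-1/(1+\varrho)}$, where
$$
\varrho=\frac1{4q}+\frac{a+1/2}{a+2\nu}+\max\Big\{\frac1{4r},\ \frac{2(a-\omega)(\nu-p)}{(a+2\nu)(a+\omega+2p)}\Big\}.
$$
If $\omega<a$ and $\nu>p$, then smoothness in the covariate beyond a finite threshold brings no gain. For instance, when $a=2$, $\omega=0$, $p=1$ and $\nu=2$, the threshold is $r=3/2$. A slope that is twice differentiable in $z$ is already past it.

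Masking survives when the form of the effect is completely known.

**Theorem 2 (A one-parameter effect).** *Let $\theta^0\ne0$ have a finite cosine expansion, with $\int\theta^0(z,s,t)\,dz=0$. Consider the distributions that satisfy [A0]–[A4] and have $\beta=b+\lambda\theta^0$, so that $\Delta\asymp\lambda^2$. The detection boundary for this class is $\lambda_n^2$, where*
$$
\lambda_n=n^{-1/2}+(nL)^{-(a+\omega+2p)/\{4(a+p)\}}.
$$
*Hence the root-$n$ rate is attainable if and only if $L\gtrsim n^{(a-\omega)/(a+\omega+2p)}$.*

For $a=2$, $\omega=0$ and $p=1$, the rate with bounded $L$ is $n^{-1/3}$. Restoring the rate $n^{-1/2}$ takes of order $n^{1/2}$ measurements per predictor curve. Additional measurements of the response do not improve the rate.

The same construction limits the single-index extension suggested by Wu, Fan and Müller (2010).

**Corollary 1 (Single index).** *Let $Z$ be uniform on $[0,1]^2$, and assume [A0], [A2] and [A3]. Let*
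$$
\beta(z,s,t)=b(s,t)+\eta\,(z_1+\lambda z_2),\qquad\|\Lambda^pb\|^2\le B,
$$
*where $\eta>0$ is a known, sufficiently small constant. There is $c>0$ such that, for all large $n$, every estimator satisfies*
$$
\sup P\big\{|\hat\lambda-\lambda|\ge c\,(nL)^{-(a+\omega+2p)/\{4(a+p)\}}\big\}\ge1/4,
$$
*the supremum being over this class. In particular, the index is not root-$n$ estimable, uniformly over the class, when $L$ is bounded and $\omega<a$.*

**Remark 2.** A scalar response corresponds to $K=1$, with the same proofs. The rates for bounded $L$ and $N$ also hold for bounded, positive random counts that are independent of everything else and have a fixed law with $P(L\ge2)>0$. For the upper bound, retain the subjects with at least two predictor measurements and discard surplus measurements. For the lower bound, reveal additional ones.

## 4. Implementation

The test requires no matrix inversion and no eigenanalysis. Its truncation levels depend on the smoothness $(r,\nu,q)$ of the alternative, but this dependence can be removed.

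Let $(r,\nu,q)$ range over a fixed box $[1,r_1]\times[p,\nu_1]\times[2,q_1]$. Take a grid of mesh $1/\log n$ that contains its lowest corner, and divide the sample into $\lceil32\log\log n\rceil$ equal parts. For each grid point, apply the test of Theorem 1(a) with $\alpha=1/4$ to every part and take the majority decision. Reject if any grid point rejects.

**Theorem 3 (Adaptation).** *Under [A0]–[A4], the size of this test tends to zero. Let $n'=n/\log\log n$. For some $C$, its power tends to one uniformly over $L$, $N$, the box, and all distributions satisfying [A0]–[A5] with $\Delta\ge C\Delta_{n'}(r,\nu,q)$.*

We do not claim that the iterated logarithmic factor is optimal.

## 5. Concluding remarks

With fully observed curves, the dependence of the predictor covariance on the covariate has no effect on the detection boundary. With longitudinal data, it can change the exponent. The high frequencies of the slope, which matter little for prediction, then determine how small a change in the leading components can be detected. A test has to fit the constant slope at a finer resolution than the effect it looks for.

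The test treats $a,\omega,p,B$ and the distribution of the measurement times as known, and its critical value comes from moment bounds. We have not studied exact calibration, the range $p\le1/2$, or numerical performance. For the single-index model, we have proved only a lower bound.

## Appendix: Auxiliary results and proofs

Constants, including those implicit in $\lesssim$ and $\asymp$, do not depend on $n$, $L$, $N$ or the distribution within the class. The same holds for $o(\cdot)$ terms.

Let $\beta_z$ be the coefficient matrix of $\beta(z,\cdot,\cdot)$, and put $\phi_z=\Lambda^{-a/2}\beta_z$. Model (1.1) gives
$$
\operatorname{cov}(\Lambda^{a/2}X,Y\mid Z=z)=A_z\phi_z,\qquad \|A_z^{1/2}\phi_ze_k\|^2\le\operatorname{var}(\langle Y,e_k\rangle\mid Z=z).
$$
Hence, by [A0] and [A3],
$$
\sup_z\|\phi_z\Lambda^{1/3}\|\lesssim1. \tag{A.1}
$$

Until the end of the proof of Proposition 1, we retain only the first $K$ response coordinates. We write $\Pi=\Pi_D$, use $\Lambda$ also for its truncations, and pad finite matrices with zeros when needed. Put $\Gamma=I_D+\Lambda^a/L$ and $\boldsymbol\Gamma=I_J\otimes\Gamma$. Stack the $\hat C_j$ vertically as $\hat C$, and the $\hat H_j$ as $\hat H$.

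For a random matrix $F$ and positive semidefinite $P_v,Q_v$, the notation $\operatorname{cov}(F)\preceq\sum_vP_v\otimes Q_v$ means
$$
\operatorname{var}\langle W,F\rangle\le\sum_v\operatorname{tr}(W^TP_vWQ_v)\quad\text{for all }W.
$$
It implies $\|\operatorname{cov}(F)\|\le\sum_v\|P_v\|\|Q_v\|$.

**Lemma 1.** *Assume [A0]–[A3], and let the batch size satisfy $n_*\ge D^a+K$.*

(a) *There are vectors with $\|\tilde\mu_z\|\lesssim1$ and $\|d_z\|+\|d_z'\|\lesssim1/n_*$ such that*
$$
E\hat H_j=E\,e_j(Z)\{\Pi A_Z\Pi+\tilde\mu_Zd_Z^T\Lambda^{a/2}\},\qquad E\hat C_j=E\,e_j(Z)\{\Pi A_Z\phi_Z+\tilde\mu_Zd_Z'^T\}.
$$

(b) *For a deterministic $D\times K$ matrix $F$, we have $\operatorname{cov}(\hat C-\hat HF)\preceq Cn_*^{-1}\boldsymbol\Gamma\otimes Q(F)$, where*
$$
Q(F)=(1+\|F\Lambda^{1/3}\|^2)\Lambda^{-2/3}+I_K/N+F^T\Lambda^aF.
$$

(c) *For deterministic vectors $g,h$, we have $\operatorname{var}(g^T\hat Hh)\lesssim n_*^{-1}(g^T\boldsymbol\Gamma g)(h^T\Gamma h)$.*

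**Proof.** The partner of $i$ is its left or right neighbour. Thus [A1] gives
$$
P(|Z_i-Z_{i^*}|>v\mid Z_i)\le2e^{-(n_*-1)v/B},\qquad E(|Z_i-Z_{i^*}|^2\mid Z_i)\lesssim n_*^{-2}. \tag{A.2}
$$
Let $E_0$ denote expectation given the covariates of the batch. Let $\mathcal F$ be generated by these covariates and all trajectories. Given $\mathcal F$, all the vectors $\xi_i',\xi_i'',\hat y_i$ are independent. Their means are $\xi_i,\xi_i,y_i$, where $\xi_i=\Pi\Lambda^{a/2}X_i$ and $y_i=\Pi_KY_i$.

Take $\tilde\mu_z=\Pi\Lambda^{a/2}\mu_{X,z}$, which is bounded by [A3]. Take $d_z=\Pi E(\mu_{X,Z_i}-\mu_{X,Z_{i^*}}\mid Z_i=z)$, and define $d_z'$ in the same way for $Y$. Part (a) follows from (A.2) and the Lipschitz condition on the means.

For (b), note that
$$
\begin{aligned}
\operatorname{var}(g^T\xi_i'\mid\mathcal F)&\le\frac3L\int(\Lambda^{a/2}g)(s)^2\{X_i(s)^2+B\}\,ds,\\
\operatorname{var}(h^T\hat y_i\mid\mathcal F)&\le\frac1N\int h(t)^2\{Y_i(t)^2+B\}\,dt.
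\end{aligned}\tag{A.3}
$$
The first bound also holds for $\xi_i''$. By the Cauchy–Schwarz inequality and [A3], every nonnegative $\mathcal F$-measurable $\zeta$ satisfies
$$
E_0\{(g^T\xi_i')^2\zeta\}\lesssim g^T\Gamma g\,(E_0\zeta^2)^{1/2}. \tag{A.4}
$$

Let $i'$ be either $i$ or an independent subject with any covariate value. We claim that, for a $D\times K$ matrix $W$,
$$
E_0\{\xi_i'^TW(\hat y_{i'}-F^T\xi_{i'}'')\}^2\lesssim\operatorname{tr}\{W^T\Gamma WQ(F)\}. \tag{A.5}
$$
Omitting the subscript $i'$, split the residual as
$$
(y-F^T\xi)+(\hat y-y)-F^T(\xi''-\xi).
$$
The squared contribution of the first part is at most $\|\Lambda^{-1/3}W^T\xi_i'\|^2\zeta$, where $\zeta=\|\Lambda^{1/3}(y-F^T\xi)\|^2$. Minkowski's inequality gives $(E_0\zeta^2)^{1/2}\lesssim1+\|F\Lambda^{1/3}\|^2$. Applying (A.4) to each column of $W$ produces the first term of $Q(F)$.

For the other two parts, condition on $\mathcal F$ and $\xi_i'$ and use (A.3). Then apply (A.4) under the integral, with $g=W\mathbf e(t)$ and $g=WF^T\Lambda^{a/2}\mathbf e(s)$ respectively, where $\mathbf e$ is the vector of basis functions. This gives $N^{-1}\operatorname{tr}(W^T\Gamma W)$ and $L^{-1}\operatorname{tr}(W^T\Gamma WF^T\Lambda^aF)$, and proves (A.5).

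Now let $W$ be stacked from $W_1,\dots,W_J$, and put $W(z)=\sum_je_j(z)W_j$. Then $\langle W,\hat C-\hat HF\rangle$ is an average of $n_*$ terms. Given the covariates, terms from different pairs are independent. By (A.5), its expected conditional variance is at most
$$
Cn_*^{-1}E\operatorname{tr}\{W(Z)^T\Gamma W(Z)Q(F)\}\lesssim n_*^{-1}\operatorname{tr}\{W^T\boldsymbol\Gamma WQ(F)\}. \tag{A.6}
$$
The conditional mean of the $i$th term is $\vartheta(Z_i)+r_i$. Here $\vartheta(z)=\langle W(z),\Pi A_z(\phi_z-F)\rangle$, and the contribution $r_i$ of the means satisfies
$$
r_i^2\lesssim|Z_i-Z_{i^*}|^2\operatorname{tr}\{W(Z_i)^TW(Z_i)(I_K+F^T\Lambda^aF)\}.
$$
The quantity $\vartheta(z)$ is the difference between two means of the variable in (A.5): one for $i'=i$, and one for an independent subject with the same covariate. Thus $\vartheta(z)^2$ obeys the bound in (A.5), and the average of the independent variables $\vartheta(Z_i)$ has variance bounded as in (A.6). By (A.2) and $I_K/n_*\preceq\Lambda^{-2/3}$, the same bound holds for $Er_i^2$, and hence for the second moment of the average of the $r_i$. This proves (b).

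For (c), apply (A.4) with $\zeta=E\{(h^T\xi_{i'}'')^2\mid\mathcal F\}$ to obtain
$$
E_0\{(g^T\xi_i')^2(h^T\xi_{i'}'')^2\}\lesssim(g^T\Gamma g)(h^T\Gamma h).
$$
Repeat the preceding paragraph with this inequality in place of (A.5). Now $r_i^2\lesssim|Z_i-Z_{i^*}|^2D^a\|g(Z_i)\|^2\|h\|^2$, which suffices because $D^a\le n_*$. ∎

**Lemma 2.** *In the setting of Lemma 1, let $F$ be independent of the batch, with mean $\bar F$ and $\operatorname{cov}(F)\preceq\sum_vP_v\otimes Q_v$. Then $\zeta=(\hat C-E\hat C)-(\hat H-E\hat H)F$ satisfies*
$$
\operatorname{cov}(\zeta)\preceq Cn_*^{-1}\,\boldsymbol\Gamma\otimes\Big\{Q(\bar F)+\sum_v\operatorname{tr}(\Gamma P_v)Q_v\Big\}.
$$

**Proof.** Put $\tilde H=\hat H-E\hat H$. The two parts $(\hat C-E\hat C)-\tilde H\bar F$ and $\tilde H(F-\bar F)$ are uncorrelated. Lemma 1(b) covers the first. For the second, conditioning on the batch gives
$$
\operatorname{var}\langle W,\tilde H(F-\bar F)\rangle\le\sum_vE\operatorname{tr}(\tilde HP_v\tilde H^TWQ_vW^T).
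$$
Write $P_v$ and $WQ_vW^T$ as sums of positive semidefinite matrices of rank one, and apply Lemma 1(c). The $v$th term is at most $Cn_*^{-1}\operatorname{tr}(\Gamma P_v)\operatorname{tr}(W^T\boldsymbol\Gamma WQ_v)$. ∎

The next result concerns any $x\in(0,1]$ and any integer truncation levels that satisfy the following conditions, with fixed implicit constants.

(i) The right-hand side of (3.2), evaluated at these integers, is $\lesssim n$.

(ii) $D^{a+2p}\lesssim1/x$, $D^{2a+2p}\lesssim nL$ and $K\lesssim n^{1/2}$.

(iii) Either $M^\omega D^{-(a+\omega+2p)}\lesssim x$, or $G_z$ does not depend on $z$.

(iv) The terms of the sum in (2.1) with $j>J$, $m>M$ or $k>K$ contribute $\lesssim x$.

**Proposition 1.** *Under [A0]–[A4] and (i)–(iv), for all large $n$,*
$$
c\Delta-Cx\le\|E\Psi\|^2\le C(\Delta+x),\qquad\|\operatorname{cov}(\Psi)\|\le Cx(1+D^a\Delta).
$$

**Proof.** *Step 1: contraction.* By (i), $1/x\lesssim n$. Condition (ii) then gives
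$$
D^a\lesssim n^{a/(a+2p)},\qquad D^{2a+1}/L^2\lesssim n^{(2a+1)/(2a+2p)}.
$$
The smallest batch has size $n_1\asymp n/\log^4n$. Since $p>1/2$,
$$
K+D^a+D(1+D^a/L)^2=o(n_1),\qquad D^{a/2}/n_1=o(n^{-1/2}). \tag{A.7}
$$
In particular, Lemmas 1 and 2 apply to every batch.

The matrix $\bar A=E\,\Pi A_Z\Pi$ inherits [A0]. Therefore, for $\kappa\in\{0,\omega\}$,
$$
\|\Lambda^{-\kappa/2}\bar A^{-1}\Lambda^{\kappa/2}\|_{\rm op}\le B,\qquad \|\Lambda^{-\kappa/2}(I-\gamma\bar A)\Lambda^{\kappa/2}\|_{\rm op}^2\le1-B^{-4}. \tag{A.8}
$$
Put $\Xi_u=I-\gamma E\hat H_1^{(u)}$ and $\Xi_{u,v}=\Xi_u\cdots\Xi_{v+1}$, with $\Xi_{u,u}=I$. By Lemma 1(a), $\Xi_u$ differs from $I-\gamma\bar A$ by $O(D^a/n_1)$ in both weighted norms. Hence there is a constant $\rho\in(0,1)$ such that
$$
\|\Lambda^{-\kappa/2}\Xi_{u,v}\Lambda^{\kappa/2}\|_{\rm op}\le\rho^{u-v},\qquad\kappa\in\{0,\omega\}. \tag{A.9}
$$

*Step 2: means of the iterates.* For a matrix-valued function $g_z$, put $F^\circ(g)=\bar A^{-1}E\,\Pi A_Zg_Z$, and write $F^\circ=F^\circ(\phi)$. By (A.1), $\|F^\circ\Lambda^{1/3}\|\lesssim1$. With $\phi^0=\Lambda^{-a/2}b$,
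$$
F^\circ=\Pi\phi^0+F^\circ\{(I-\Pi)\phi^0\}+F^\circ(\phi-\phi^0).
$$
The last two terms have norms $\lesssim D^{-p-a/2}$ and $\lesssim\Delta^{1/2}$, by [A4] and (2.1). Thus $\|\Lambda^{a/2}F^\circ\|^2\lesssim1+D^a\Delta$.

Let $\bar F_u=EF_u$. Lemma 1(a) gives
$$
\bar F_u-F^\circ=\Xi_u(\bar F_{u-1}-F^\circ)+\gamma E\,\tilde\mu_Z(d_Z'-F^{\circ T}\Lambda^{a/2}d_Z)^T,
$$
where $d_z,d_z'$ refer to batch $u$. The last term has norm $\lesssim D^{a/2}/n_1$. Its norm after right multiplication by $\Lambda^{1/3}$ is $\lesssim(K+D^{a/2})/n_1\lesssim1$. By (A.9),
$$
\|\bar F_u-F^\circ\|\lesssim\rho^u+D^{a/2}/n_1,\qquad\|\bar F_u\Lambda^{1/3}\|\lesssim1. \tag{A.10}
$$
Since $\sum_kk^{-4/3}<\infty$, it follows that
$$
\|Q(\bar F_u)\|\le C_1(w+D^a\rho^{u}),\qquad w=1+\sqrt K/N+D^a\Delta. \tag{A.11}
$$

*Step 3: covariances of the iterates.* We have $F_u-\bar F_u=\gamma\sum_{v\le u}\Xi_{u,v}\zeta_v$. Here $\zeta_v$ is the first block of the matrix in Lemma 2, for batch $v$ and $F=F_{v-1}$. The $\zeta_v$ are martingale differences. Induction with Lemma 2 gives
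$$
\operatorname{cov}(F_u)\preceq\sum_{v\le u}\frac C{n_v}\,\Xi_{u,v}\Gamma\Xi_{u,v}^T\otimes Q_{v-1}, \tag{A.12}
$$
where $Q_0=Q(0)$ and
$$
Q_u=Q(\bar F_u)+\sum_{v\le u}\frac C{n_v}\operatorname{tr}(\Gamma\Xi_{u,v}\Gamma\Xi_{u,v}^T)\,Q_{v-1}.
$$
The trace is at most $D(1+D^a/L)^2\rho^{2(u-v)}$. By (A.7) and (A.11),
$$
\|Q_u\|\le C_1(w+D^a\rho^u)+o(1)\sum_{v\le u}\rho^{2(u-v)}\|Q_{v-1}\|.
$$
Since $\sum_{v\le u}\rho^{2(u-v)}\rho^{v-1}\le\rho^{u-1}/(1-\rho)$, another induction shows that, for large $n$,
$$
\|Q_u\|\le2C_1(w+D^a\rho^u). \tag{A.13}
$$

*Step 4: covariance of the scores.* Stack the matrices $\Pi_ME\hat H_j^{(R+1)}$, $2\le j\le J$, as $H$. They are cosine coefficients of the function
$$
z\mapsto f_Z(z)\,\Pi_M(A_z\Pi+\tilde\mu_zd_z^T\Lambda^{a/2}).
$$
This matrix has $M$ rows. By [A0] and (A.7), its product with $\Lambda^{\kappa/2}$ on the right has operator norm $\lesssim M^{\kappa/2}$. Bessel's inequality therefore gives
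$$
\|H\Lambda^{\kappa/2}\|_{\rm op}^2\lesssim M^\kappa,\qquad\|H\Lambda^{\kappa/2}\|^2\lesssim M^{\kappa+1},\qquad\kappa\in\{0,\omega\}. \tag{A.14}
$$
Neither bound involves $J$ or $D$. Now use $\|WW^T\|\le\|W\|_{\rm op}\|W\|$, first for $W=H\Xi_{R,v}$ and then for
$$
W=H\Xi_{R,v}\Lambda^{a/2}=(H\Lambda^{\omega/2})(\Lambda^{-\omega/2}\Xi_{R,v}\Lambda^{\omega/2})\Lambda^{(a-\omega)/2}.
$$
This yields
$$
\|H\Xi_{R,v}\Gamma\Xi_{R,v}^TH^T\|\lesssim\rho^{2(R-v)}\sqrt M\,(1+M^\omega D^{a-\omega}/L). \tag{A.15}
$$

The centered score is the sum of two uncorrelated terms: the noise of the last batch, and $-H(F_R-\bar F_R)$. Note that $D^a\rho^R\to0$. By Lemma 2 and (A.13), the covariance of the first term has norm $\lesssim n^{-1}\sqrt{JM}(1+M^a/L)w$. For the second, combine (A.12), (A.13) and (A.15) with
$$
\sum_{v\le R}n_v^{-1}\rho^{2(R-v)}(w+D^a\rho^{v-1})\lesssim(w+D^a\rho^R)/n\lesssim w/n.
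$$
Together with (i), these bounds give
$$
\|\operatorname{cov}(\Psi)\|\lesssim\frac{w\sqrt M}{n}\Big\{\sqrt J\Big(1+\frac{M^a}L\Big)+\frac{M^\omega D^{a-\omega}}L\Big\}\lesssim x(1+D^a\Delta).
$$

*Step 5: mean of the scores.* Define the linear map
$$
\mathcal S(g)=\big(E\,e_j(Z)\Pi_MA_Z\{g_Z-F^\circ(g)\}\big)_{2\le j\le J}.
$$
Bessel's inequality gives $\|\mathcal S(g)\|^2\lesssim\int\|g_z\|^2dz$. Combined with Lemma 1(a), (A.10) and (A.14), it also gives
$$
\|E\Psi-\mathcal S(\phi)\|\lesssim\rho^R+D^{a/2}/n_1\lesssim\sqrt x.
$$
Write $\phi=\phi^0+\phi^1+\phi^2$, where $\phi^1$ collects the coefficients with $2\le j\le J$ and $m\le M$. By (iv), $\|\mathcal S(\phi^2)\|^2\lesssim x$.

For the constant part, $\mathcal S(\Pi\phi^0)=0$. The tail $h=(I-\Pi)\phi^0$ satisfies $\|\Lambda^{-\omega/2}h\|^2\lesssim D^{-(a+\omega+2p)}$ by [A4]. By [A0] and (A.8), so does $F^\circ(h)$. As $\|\Pi_MA_z\Lambda^{\omega/2}\|_{\rm op}\lesssim M^{\omega/2}$, we obtain
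$$
\|\mathcal S(\phi^0)\|^2\lesssim M^\omega D^{-(a+\omega+2p)}.
$$
If instead $A_z=A$ is constant, then $\Pi A\{\phi^0-F^\circ(\phi^0)\}=0$, and so $\mathcal S(\phi^0)=0$. In both cases of (iii), therefore, $\|\mathcal S(\phi^0)\|^2\lesssim x$.

Finally, put $F^1=F^\circ(\phi^1)$. The inner product of $\mathcal S(\phi^1)$ with the coefficient array of $\phi^1$ is
$$
E\langle\phi^1_Z,A_Z(\phi^1_Z-F^1)\rangle=E\langle\phi^1_Z-F^1,A_Z(\phi^1_Z-F^1)\rangle\ge B^{-2}\int\|\phi_z^1\|^2dz.
$$
The equality uses the definition of $F^1$, and the inequality uses $\int\phi_z^1dz=0$. Hence $\|\mathcal S(\phi^1)\|^2\asymp\int\|\phi_z^1\|^2dz$. By (2.1) and (iv), this lies between $c\Delta-Cx$ and $C\Delta$. The triangle inequality completes the proof. ∎

The lower bounds use the mixture method of Ingster and Suslina (2003). Let $Z$ be uniform, the means zero and the errors standard normal. Given $Z=z$, let $(X,Y)$ be jointly Gaussian with marginal covariances $G_z$ and $\Lambda^{-2}$, where
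$$
\|\Lambda^{-\kappa/2}A_z^{-1}\Lambda^{\kappa/2}-I\|_{\rm op}\le1/4,\qquad\kappa\in\{0,\omega\}. \tag{A.16}
$$
A Neumann series shows that [A0] holds with constant 2. Conditions [A1]–[A3] also hold. Let $P_0$ be the law of one subject's data when $X$ and $Y$ are conditionally independent, so that $\beta=0$.

Let $\mathcal I$ be a set of $\mathcal N$ triples $(j,m,k)$ with $m\ge m_0$ and $k\le K'$, in which $j$ takes $J'$ values. For $\sigma\in[-1,1]^{\mathcal I}$, let $P_\sigma$ be the law for which
$$
A_z\phi_z=c_\sigma(z):=\delta\sum_{(j,m,k)\in\mathcal I}\sigma_{jmk}\,e_j(z)\,e_me_k^T.
$$
Put $\iota=\delta^2\min(1,Lm_0^{-a})\min(N,K'^2)$.

**Lemma 3.** *Suppose that $J'\mathcal N\delta^2K'^2\le\eta\le1/16$. Then each $P_\sigma$ exists, and:*

(a) *$\chi^2(P_\sigma^n,P_0^n)\le\exp(Cn\mathcal N\iota)-1$.*

(b) *If also $\mathcal N\le n$ and $n\iota\sqrt{\mathcal N}\le\eta$, then some mixture of the $P_\sigma^n$ over $\sigma\in\{-1,1\}^{\mathcal I}$ has chi-square divergence at most $C\eta$ from $P_0^n$.*

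**Proof.** We have $\|c_\sigma(z)\|^2\le2J'\mathcal N\delta^2$, and hence $\|A_z^{-1/2}c_\sigma(z)\Lambda\|^2\le4\eta<1$. The residual covariance $\Lambda^{-2}-c_\sigma^TA_z^{-1}c_\sigma$ is therefore positive semidefinite, which proves existence.

Condition on the design, that is, on $Z$ and the times. Let $\Sigma_U,\Sigma_V$ be the covariance matrices of the two measurement vectors; they do not depend on $\sigma$. For finite cosine sums $g$ and $h$, with vectors of values $g(S)$ and $h(T)$,
$$
\begin{aligned}
g(S)^T\Sigma_U^{-1}g(S)&\le\min\{\|g(S)\|^2,\ 2\|\Lambda^{a/2}g\|^2\},\\
h(T)^T\Sigma_V^{-1}h(T)&\le\min\{\|h(T)\|^2,\ \|\Lambda h\|^2\}.
\end{aligned}\tag{A.17}
$$
The first entries follow from $\Sigma_U,\Sigma_V\succeq I$. For the second entries, $A_z\succeq I/2$ gives, for every vector $v$,
$$
\{v^Tg(S)\}^2\le\|\Lambda^{a/2}g\|^2\Big\|\Lambda^{-a/2}\sum_lv_l\mathbf e(S_l)\Big\|^2\le2\|\Lambda^{a/2}g\|^2\,v^T\Sigma_Uv,
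$$
and the argument for $h$ is the same.

Put $\Phi_\sigma=\Sigma_U^{-1/2}\operatorname{cov}_\sigma(U,V)\Sigma_V^{-1/2}$. It is linear in $\sigma$, say $\Phi_\sigma=\sum_{i\in\mathcal I}\sigma_i\Phi_i$. By (A.17), for every design,
$$
\|\Phi_\sigma\|^2\le4\eta,\qquad\|\Phi_i\|^2\le8\iota. \tag{A.18}
$$
Next, average the two quadratic forms in (A.17) over the times. On the coordinates in question, they are at most $2\min(1,Lm_0^{-a})\|\Lambda^{a/2}g\|^2$ and $\min(N,K'^2)\|h\|^2$. The two sets of times are independent, so we may take the tensor product of these bounds and then integrate over $z$. It follows that the matrix $\mathbf G=(E\langle\Phi_i,\Phi_{i'}\rangle)_{i,i'\in\mathcal I}$ satisfies $0\preceq\mathbf G\preceq2\iota I$.

Given the design, a Gaussian integral shows that the product of the likelihood ratios for $\sigma$ and $\sigma'$ has $P_0$-expectation $\det(I-\Phi_\sigma\Phi_{\sigma'}^T)^{-1}$. Expanding the logarithm of the determinant and using (A.18) bounds this by
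$$
1+\langle\Phi_\sigma,\Phi_{\sigma'}\rangle+C\|\Phi_\sigma\|^2\|\Phi_{\sigma'}\|^2.
$$
Consequently,
$$
\int\frac{dP_\sigma^n\,dP_{\sigma'}^n}{dP_0^n}\le\exp\big\{n\sigma^T\mathbf G\sigma'+CnE(\|\Phi_\sigma\|^2\|\Phi_{\sigma'}\|^2)\big\}. \tag{A.19}
$$
Taking $\sigma'=\sigma$ and using (A.18) proves (a).

For (b), the average of $\|\Phi_\sigma\|^4$ over uniform signs is at most $3(\sum_i\|\Phi_i\|^2)^2\le192(\mathcal N\iota)^2$. Restrict the uniform distribution to those $\sigma$ for which $E\|\Phi_\sigma\|^4\le192(\mathcal N\iota)^2/\eta$. By Markov's inequality, they have mass at least $1-\eta$. For two such sign vectors, the second term in the exponent of (A.19) is at most $C\eta$, because
$$
n(\mathcal N\iota)^2=(n\iota\sqrt{\mathcal N})^2\,\mathcal N/n\le\eta^2.
$$
For independent uniform signs,
$$
E\exp(n\sigma^T\mathbf G\sigma')\le E\exp(n^2\|\mathbf G\sigma\|^2/2)\le\exp(2\eta^2).
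$$
The chi-square divergence of the restricted mixture is thus at most $(1-\eta)^{-2}\exp(C\eta+2\eta^2)-1$. ∎

**Proof of Theorem 1.** Put $x=\Delta_n$. Since $x^{-1}\le\mathfrak n(x)\le4x^{-C}$, we have $x\ge1/n$, and $x\to0$ uniformly in $L$ and $N$.

*Upper bounds.* Conditions (i) and (iii) hold by construction, and (iv) follows from [A5]. For (ii), note that $K\lesssim x^{-1/4}$ and
$$
D^{a+2p}\le D^{a+\omega+2p}M^{-\omega}\asymp1/x,\qquad nL\gtrsim x^{-1}M^\omega D^{a-\omega}\asymp D^{2a+2p}.
$$
In part (c), let $x$ be the modified boundary and take $D=M$. Then (ii) follows from $M^{a+2p}\lesssim1/x$ and $nL\gtrsim M^a/x$, and (iii) holds by assumption.

Write $\psi=E\Psi$ and $\Sigma=\operatorname{cov}(\Psi)$. The statistic in (2.3) has mean $\|\psi\|^2$ and variance
$$
2\langle\psi,\Sigma\psi\rangle+\|\Sigma\|^2\le2\|\psi\|^2\|\Sigma\|+\|\Sigma\|^2.
$$
If $\Delta=0$, Proposition 1 shows that its mean and standard deviation are $\lesssim x$. Chebyshev's inequality gives level $\alpha$ for a sufficiently large $t_\alpha$.

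If $\Delta\ge C_2x$ with $C_2$ large, the mean is at least $c\Delta/2\ge2t_\alpha x$. Also, by (ii),
$$
\|\Sigma\|/\Delta\lesssim1/C_2+x^{2p/(a+2p)}.
$$
Chebyshev's inequality now bounds the type II error by $\alpha$ when $C_2$ and $n$ are large.

*Lower bounds.* For $l\ge1$, put $l'=3\lceil l^\tau\rceil+2$. Since $\tau\ge1$, the pairs $\{3l+1,l'\}$ are disjoint. Let $A_z^{-1}$ be the identity, except for the two off-diagonal entries of each pair, which equal
$$
u_l(z)=\tfrac18\{(3l+1)/l'\}^{\omega/2}e_2(z).
$$
This family satisfies (A.16), is analytic in $z$, and does not depend on $n$, $L$ or $N$.

Take $J,M,K,D$ from (3.1), so that $J,M\le x^{-1/2}$ and $K\le x^{-1/4}$. Let $K'=\lceil K\rceil$ if $N\le\sqrt K$, and $K'=1$ otherwise. With $N'=\min(N,K'^2)$, we have $1+\sqrt K/N\asymp\sqrt{K'}/N'$.

In both cases below, $l$ ranges over $\lceil M\rceil\le l<2\lceil M\rceil$, $k$ ranges over $1,\dots,K'$, and $\eta$ is a small constant. In both cases $\mathcal N\lesssim JMK\le x^{1/4}n$, so $\mathcal N\le n$ for large $n$.

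*Case 1: $\sqrt J(1+M^a/L)\ge M^\omega D^{a-\omega}/L$.* Use the triples $(j,3l,k)$ with $2\le j\le\lceil J\rceil+1$, and set $\mathcal N\delta^2=\eta x$. Then $\mathcal N\asymp JMK'$, $\phi_z=c_\sigma(z)$ and $b=0$. By (2.1), $\Delta\asymp\eta x$. The weights in parentheses in [A5] are $\lesssim1/x$ on these triples, so [A5] holds for small $\eta$. Moreover,
$$
J'\mathcal N\delta^2K'^2\lesssim\eta xJK^2\le\eta,\qquad n\iota\sqrt{\mathcal N}\lesssim\frac{\eta\,nxN'}{\sqrt{JMK'}\,(1+M^a/L)}\lesssim\eta.
$$

*Case 2: the reverse inequality holds.* Use the triples $(1,l',k)$, so that $m_0\asymp D$ and $\mathcal N\asymp MK'$. Set
$$
\mathcal N\delta^2=\eta D^{-(a+2p)}=\eta x(D/M)^\omega.
$$
The cross-covariance does not depend on $z$, but
$$
\phi_z=\delta\sum_{l,k}\sigma_{1l'k}\{e_{l'}+u_l(z)e_{3l+1}\}e_k^T.
$$
The first summand gives the average slope, for which $\|\Lambda^pb\|^2\lesssim D^{a+2p}\mathcal N\delta^2=\eta$. The second gives the covariate effect, for which $\Delta\asymp\mathcal N\delta^2(M/D)^\omega=\eta x$. Its weights in [A5] are again $\lesssim1/x$. Thus [A4] and [A5] hold for small $\eta$.

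Since $D^{2(a+2p)}\ge D^{a+\omega+2p}\ge1/x$, we have $\mathcal N\delta^2K'^2\lesssim\eta$. Finally,
$$
n\iota\sqrt{\mathcal N}\lesssim\frac{\eta\,nxN'L}{\sqrt{MK'}\,M^\omega D^{a-\omega}}\lesssim\eta.
$$

In either case, Lemma 3(b) applies with a constant multiple of $\eta$. It gives a mixture of alternatives, each with $\Delta\ge c\eta x$, whose total variation distance from $P_0^n$ is at most $C\sqrt\eta$. Choosing $\eta$ small proves the lower bounds in (a) and (b). For (c), take $A_z=I$ and use the construction of Case 1 at the modified boundary. ∎

**Proof of Theorem 2.** Fix $J,M,K$ so that they contain the expansion of $\theta^0$. For the upper bound, take
$$
x=\lambda_n^2,\qquad D=\max\{M,\lceil x^{-1/(a+\omega+2p)}\rceil\}.
$$
Then $1/x\le n$ and $x^{-1}D^{a-\omega}\asymp D^{2a+2p}\lesssim nL$. Conditions (i)–(iii) follow, and the sum in (iv) is zero. The upper-bound argument for Theorem 1 now applies.

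For the lower bound $n^{-1/2}$, take $A_z=I$, $b=0$ and $\lambda^2=\eta/n$. Here $\mathcal N$ and $K'$ are bounded and $\iota\lesssim\lambda^2$. Lemma 3(a) gives a chi-square divergence $\lesssim\eta$.

For the second term, take $D=\lceil(nL)^{1/(2a+2p)}\rceil$, which exceeds $M$ for large $n$. Let $A_z^{-1}$ be the identity, except for the block
$$
\Theta_z=\eta_1D^{-\omega/2}\Lambda^{-a/2}\theta_z^0
$$
in rows $1,\dots,M$ and columns $D+1,\dots,D+K$, and its transpose in the symmetric position. For a small constant $\eta_1$, depending on $\theta^0$, (A.16) holds. Choose
$$
c_\sigma=\delta\sum_{k\le K}e_{D+k}e_k^T,\qquad\delta^2=\eta D^{-(a+2p)}.
$$
Then $\phi_z=c_\sigma+\delta\Theta_z$. Hence $\beta=b+\lambda\theta^0$, where $b$ satisfies [A4] and $\lambda^2=\eta\eta_1^2D^{-(a+\omega+2p)}$. Also,
$$
n\mathcal N\iota\lesssim\eta\,nLD^{-(2a+2p)}\le\eta.
$$
Lemma 3(a) again gives a divergence $\lesssim\eta$. The larger of the two lower bounds is of order $\lambda_n$. ∎

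**Proof of Corollary 1.** Use the Gaussian setting of Lemma 3, with $D=\lceil(nL)^{1/(2a+2p)}\rceil$ and
$$
A_z^{-1}=I+u(z)(e_1e_D^T+e_De_1^T),\qquad u(z)=D^{-\omega/2}z_2/4.
$$
With $\delta=\eta D^{-p-a/2}$, compare
$$
\phi_z^{(0)}=\eta z_1e_1e_1^T,\qquad\phi_z^{(1)}=\phi_z^{(0)}+\delta\{e_D+u(z)e_1\}e_1^T.
$$
Both belong to the class, with $\lambda=0$ and $\lambda=D^{-(a+\omega+2p)/2}/4$ respectively.

The two matrices $A_z\phi_z$ have norms $\lesssim\eta$ and differ by $\delta e_De_1^T$. Let $\Phi^{(0)},\Phi^{(1)}$ be the corresponding standardized cross-covariances of the measurements. For small $\eta$, the two standardized joint covariance matrices have eigenvalues in $[1/2,3/2]$. By the Gaussian formula and (A.17), the Kullback–Leibler divergence between the two samples is at most
$$
CnE\|\Phi^{(1)}-\Phi^{(0)}\|^2\lesssim n\delta^2LD^{-a}\le\eta^2.
$$
Pinsker's inequality and the two-point argument give the claim. ∎

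**Proof of Theorem 3.** The constants in (i)–(iv) are uniform over the box, and hence so are those in the upper bound of Theorem 1. If each part errs with probability at most $1/4$, Hoeffding's inequality shows that the majority errs with probability at most $(\log n)^{-4}$. There are $O(\log^3n)$ grid points, so the size is $O(1/\log n)$.

For the power, round $(r,\nu,q)$ down to the grid. This enlarges the class in [A5]. The function $\mathfrak n(x)$ is a sum of powers of $1/x$, with exponents that are at least one and Lipschitz in $(r,\nu,q)$. For $x\ge1/n$, rounding therefore changes $\mathfrak n(x)$ by a bounded factor, and so it changes the boundary by a bounded factor. Each part has size of order $n'$. Thus, for large $C$, the test at that grid point rejects with probability at least $1-(\log n)^{-4}$ whenever $\Delta\ge C\Delta_{n'}$. ∎
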